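# Mind the Order: A Block–Marschak Threshold for Committee Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee is *$\alpha$-undominated* if no outside alternative attracts an $\alpha$ fraction of the electorate when offered alongside it. In every ranked election, five alternatives suffice for $\alpha=1/2$ (a *Condorcet winning set*), and $k$ alternatives suffice for $\alpha\approx 4.91/k$. These statements concern only the shares that alternatives receive from menus. Their proofs, however, use the rankings of individual voters. Such rankings exist exactly when the shares satisfy the Block–Marschak inequalities of all orders.

We ask which of these inequalities are responsible for stability, and show that the threshold for an $O(1/k)$ guarantee is order two. The inequalities of order at most two imply that an $O(1/k)$-undominated committee of size $k$ exists, for any number of alternatives. Those of order one, known as *regularity*, do not: their worst case is $\Omega(\log k/k)$ and $O(\log k\,(\log\log k)^2/k)$. We also extend the best known guarantees for elections to shares that no electorate induces. Order six gives Condorcet winning sets of size five, and some fixed order gives $4.911/k$ for all large $k$. Regularity alone gives Condorcet winning sets of size nine.

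## 1 Introduction

Many collective decisions end with a shortlist: a slate of representatives, a range of products, or a handful of recommendations. A basic test of a shortlist is to offer one more alternative and see how many people switch to it. If fewer than an $\alpha$ fraction switch, whichever alternative is offered, the shortlist is *$\alpha$-undominated*. For $\alpha=1/2$ it is a *Condorcet winning set (CWS)* [9].

When voters have rankings, short lists pass this test no matter how many alternatives there are. A CWS of size five always exists, and some committee of size $k$ holds every challenger to a share of about $4.9108/k$ [5, 16]. The rate $1/k$ is optimal [4].

Zilberstein, Martins, and Berker [17] compute worst-case values of $\alpha$ by mixed-integer programming. To save memory, they give a version of their program with no rankings in it. Its variables are the shares $p(c,A)$ of alternatives $c$ in menus $A$. The Block–Marschak inequalities [3, 10] ensure that these shares come from an electorate.

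These inequalities have a natural grading. Order one says that enlarging a menu never helps an alternative already on it. Order two says that an entrant takes less from an incumbent when the menu is larger. Higher orders constrain higher differences. This raises a natural question: *how many orders does committee stability need?*

The answer tells us which constraints of the program carry the known bounds. It also tells us whether those bounds survive for populations whose choices do not come from rankings.

**Our contributions.** Call a system of shares *$j$-regular* if it satisfies the inequalities of order at most $j$. Let $\alpha_j(k)$ be the worst-case share of the strongest challenger against the best committee of size $k$, over all $j$-regular systems on any number of alternatives. Table 1 summarizes our results.

**Table 1:** Guarantees from the Block–Marschak inequalities of order at most $j$.

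| Order $j$ | Size sufficient for a CWS | $\alpha_j(k)$ |
|---|---|---|
| 0 | none | $1$ |
| 1 | 9 | $(\log k)^{1+o(1)}/k$ |
| 2 | 7 | $\Theta(1/k)$ |
| 3 | 6 | $\Theta(1/k)$ |
| 6 | 5 | $\Theta(1/k)$ |
| a large constant | 5 | at most $4.911/k$ for large $k$ |
| all orders (known [5, 16]) | 5 | at most $4.9108\ldots/k$ |

Our main result is that $\alpha_j(k)=O(1/k)$ if and only if $j\ge2$. The upper bound (Theorem 3) cannot use the usual recursion on poorly represented voters, because there are no voters. Instead, we first make the committee resist large *sets* of challengers and then reduce the size of these sets to one. The lower bound (Theorem 6) constructs regular shares in which every committee loses an $\Omega(\log k/k)$ share to some challenger. This is tight up to a factor of $O((\log\log k)^2)$ (Theorem 5).

We also show that the two records for elections follow from inequalities of bounded order (Corollary 1 and Theorem 4), the second one asymptotically in $k$. We weaken the hypotheses behind the numbers five and $4.9108\ldots$, but do not lower these numbers for ordinary elections.

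## 2 Related work

**Committee stability.** Elkind, Lang, and Saffidine [9] introduced Condorcet winning sets. Building on the stable lotteries of Cheng et al. [6], Jiang, Munagala, and Wang [14] proved the first $O(1/k)$ bound. Charikar et al. [4] showed that six alternatives suffice for a CWS and presented the lower bound $2/(k+1)$. The current upper bounds come from Song, Nguyen, and Lin [16]; see also the exposition of Charikar, Ramakrishnan, and Wang [5]. Colinot and Newman [7] give an equivalent formulation for digraphs and another proof of the constant $4.9108\ldots$. All of these constant-factor bounds use linear orders on the alternatives.

We borrow from this line of work the idea of sampling a committee from an equilibrium distribution. Theorems 2 and 4 follow the outline of [5, 16], and Theorem 4 also uses the recursion of [14]. What is new in those two proofs is the replacement of each voter's quantile by an order statistic of a sample. This lets us certify every step with inequalities of bounded order.

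**Stochastic choice.** Block and Marschak [3] introduced the inequalities, and Falmagne [10] proved that they characterize distributions over rankings. McClellon [15] studies regular rules that violate some of them, and relates the higher orders to representations by capacities. Regular rules include the additive perturbed utility model [12] and are a standard setting for assortment optimization [2]. We use the known fact that every choice rule is a signed combination of rankings; see Doğan and Yıldız [8].

**Domination in digraphs.** Erdős [11] showed that there are tournaments in which every small set has a common in-neighbor. Our lower bound needs digraphs with this property and no short directed cycles. These were constructed by Anbalagan et al. [1] from a theorem of Haight [13].

## 3 Preliminaries

Let $C$ be a set of $m$ alternatives. A *choice rule* assigns to every nonempty menu $A\subseteq C$ shares $p(c,A)\ge0$, for $c\in A$, that sum to one. We write $A+c$ for $A\cup\{c\}$. A distribution over rankings *induces* the rule in which $p(c,A)$ is the probability that $c$ is the best element of $A$.

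**Definition 1 ($\alpha$-undominated set).** A set $W\subseteq C$ is $\alpha$-undominated if $p(c,W+c)<\alpha$ for every $c\notin W$. A CWS is a $(1/2)$-undominated set.

For $c\in C$ and disjoint $S,B\subseteq C\setminus\{c\}$, let
$$\operatorname{BM}(S,c,B)=\sum_{S'\subseteq S}(-1)^{|S'|}\,p\bigl(c,(B\cup S')+c\bigr).$$
In an election, this is the fraction of voters who rank all of $S$ above $c$ and all of $B$ below $c$. The *order* of the inequality $\operatorname{BM}(S,c,B)\ge0$ is $|S|$.

**Theorem 1 (Block and Marschak [3]; Falmagne [10]).** *A choice rule is induced by a distribution over rankings if and only if all the quantities $\operatorname{BM}(S,c,B)$ are nonnegative.*

The usual statement lists only the cases in which $S$ and $B$ partition $C\setminus\{c\}$. The other quantities are sums of these.

**Definition 2 ($j$-regular rule).** A choice rule is $j$-regular if $\operatorname{BM}(S,c,B)\ge0$ whenever $|S|\le j$. We set
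$$\alpha_j(k)=\sup_{p}\ \min_{|W|=k}\ \max_{c\notin W}\ p(c,W+c),$$
where the supremum is over all $m>k$ and all $j$-regular rules on $m$ alternatives.

Thus a rule is 1-regular, or simply *regular*, if $p(c,A)$ is nonincreasing in $A$. It is 2-regular if $p(c,A)$ is also supermodular in $A$. Under regularity, padding a committee never helps a challenger, so it suffices to find committees of size at most $k$.

**Example 1.** A voter with ranking $a\succ b\succ c\succ d$ splits her vote equally between the two best alternatives of any menu of size at least two. This rule is regular. It is not 2-regular, since $\operatorname{BM}(\{a,b\},c,\{d\})=-1/2$.

Every further order is also a real restriction. Hence no fixed order forces the shares to come from an election.

**Proposition 1.** *For every $j$, there is a $j$-regular rule that is not $(j+1)$-regular.*

The proofs of Proposition 1 and of the two lemmas below are in Appendix A.

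### 3.1 Signed profiles and copies

All Block–Marschak quantities of the uniform rule $p_0(c,A)=1/|A|$ are positive. For any rule $p$ and small $\epsilon>0$, Theorem 1 therefore applies to $(1-\epsilon)p_0+\epsilon p$. Solving for $p$ shows that it is induced by a *signed profile*: real weights $\mathbf x[s]$ on the rankings $s$ that sum to one. We fix such a profile.

Samples may repeat alternatives, so we treat each draw as a distinct *copy* of an alternative. A ranking $s$ extends to copies by ordering the copies of each alternative uniformly at random. The *weight* of an event $E$ concerning the order of some copies is
$$\mathbf x(E)=\sum_s\mathbf x[s]\Pr[E\mid s].$$
For a set $A$ of copies, $p(a,A)$ is the weight of the event that $a$ is best in $A$. If $c$ has no copy in a set $W$ of copies, then $p(c,W+c)$ is the original share of $c$ against the alternatives represented in $W$. We write $R\sim\mu^r$ for a set of $r$ fresh copies drawn independently from a distribution $\mu$ on $C$.

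Weights are additive, but they can be negative. The following lemma identifies events that have nonnegative weight. We say that an event has *cost at most $j$ at the copy $a$* if it is decided by a decision tree that asks only questions "is $b\succ a$?" and has at most $j$ affirmative answers on each accepting path.

**Lemma 1.** *For a $j$-regular rule, every event of cost at most $j$ at some copy has nonnegative weight.*

Consider the conditions that exactly $i$, at least $i$, or at most $i$ members of a given set are above $a$. Each costs at most $i$: we scan the set and stop once the answer is known. Costs add when we intersect events at the same copy.

Our second tool is a standard equilibrium argument, in the spirit of [5, 6].

**Lemma 2.** *Let $F(c,R)$ be a real function of a copy $c$ and a set $R$ of $r$ other copies, depending only on the underlying alternatives and their multiplicities. Suppose that $\sum_{a\in A}F(a,A\setminus\{a\})\le M$ for every set $A$ of $r+1$ copies. Then there is a distribution $\mu$ on $C$ such that*
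$$\mathbb E_{R\sim\mu^r}F(c,R)\le \frac{M}{r+1}\qquad\text{for every }c.$$

## 4 Condorcet winning sets from low orders

We begin with small committees. The idea is to compare both the challenger and the committee with the $j$-th best member of an independent sample.

**Theorem 2.** *Let $r\ge j\ge1$ and $k\ge1$, and suppose that*
$$\alpha=\frac{j}{r+1}+\binom rj\Big/\binom{r+k}{j}<1.$$
*Then every $j$-regular rule has an $\alpha$-undominated set of size at most $k$.*

*Proof.* For a set $R$ of $r$ copies, let $z$ be its $j$-th best member, and put $F(c,R)=\mathbf x(c\succ z)$. In any order of $r+1$ copies, exactly $j$ have fewer than $j$ copies above them. Lemma 2 with $M=j$ therefore gives $\mu$ such that $\mathbb E_R\,\mathbf x(c\succ z)\le j/(r+1)$ for all $c$.

Draw $W\sim\mu^k$ independently of $R\sim\mu^r$, and let $w$ be the best member of $W$. The event $z\succ w$ says that the best $j$ members of $R\cup W$ all lie in $R$. By exchangeability, its expected weight is $\binom rj/\binom{r+k}j$. Fix an outcome $W$ of positive probability for which $\mathbb E_R\,\mathbf x(z\succ w)$ is at most this value.

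Let $c$ be a fresh copy of an alternative not represented in $W$. Checking the six orders of $c,z,w$ gives
$$\mathbf x(c\succ z)+\mathbf x(z\succ w)-\mathbf x(c\succ w)=\mathbf x(c\succ z\succ w)+\mathbf x(z\succ w\succ c)+\mathbf x(w\succ c\succ z).\tag{1}$$
Split each event on the right according to which copy plays the middle role. The copies above the middle one must then include, respectively:

1. $c$, exactly $j-1$ members of $R$, and no member of $W$;
2. at least $j$ members of $R$, and no member of $W+c$;
3. at least one member of $W$, and at most $j-1$ members of $R$.

Each condition costs at most $j$, so the right side of (1) is nonnegative by Lemma 1. Averaging over $R$ gives $p(c,W+c)=\mathbf x(c\succ w)\le\alpha$.

It remains to make the inequality strict. Since $\alpha<1$, some alternative $b$ represented in $W$ has a positive share in the menu underlying $W+c$. With positive probability, $R$ consists entirely of copies of $b$. In that case, the parts of the second event in which $w$ is a copy of $b$ have positive weight. So the right side of (1) has positive expectation. $\square$

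**Corollary 1.** *A choice rule has a CWS of size at most nine if it is regular, at most seven if it is 2-regular, at most six if it is 3-regular, and at most five if it is 6-regular.*

*Proof.* Take $(j,r,k)=(1,3,9)$, $(2,6,7)$, $(3,9,6)$, and $(6,17,5)$. The values of $\alpha$ are
$$\frac14+\frac3{12},\qquad \frac27+\frac{15}{78},\qquad \frac3{10}+\frac{84}{455},\qquad \frac13+\frac{12376}{74613},$$
and each is at most $1/2$. $\square$

The last case involves only $5+17+1=23$ copies at a time. So the existence of a CWS of size five follows from the inequalities on menus of at most 23 alternatives, of which there are polynomially many in $m$.

## 5 Upper bounds for large committees

Throughout this section, the rule is regular. For disjoint sets of copies $T$ and $W$, let
$$g(T\mid W)=\sum_{t\in T}p(t,T\cup W)$$
be the joint share of the challengers $T$ against $W$.

By Lemma 1, shares of copies are nonnegative and nonincreasing in the menu. They are also supermodular if the rule is 2-regular. For nonempty $W$, we have $g(T\mid W)=1-\sum_{w\in W}p(w,T\cup W)$. These facts give the following properties.

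- **(G1)** $g(T\mid W)\in[0,1]$ is nondecreasing in $T$ and nonincreasing in $W$.
- **(G2)** $g(T\cup R\mid W)\le\sum_{t\in T}g(\{t\}\mid W\cup R)+g(R\mid W)$.
- **(G3)** If the rule is 2-regular and $W\neq\varnothing$, then $g(T\mid W)$ is submodular in $T$.

We measure progress by the largest average share of $n$ simultaneous challengers,
$$\sigma_W(n)=\frac1n\max_{|T|=n}g(T\mid W),$$
where $T$ ranges over sets of fresh copies. Our goal is to make $\sigma_W(1)$ small.

By (G1), $\sigma_W(n)$ is at most $1/n$ and is nonincreasing in $W$. It is also nonincreasing in $n$, because deleting the member of $T$ with the smallest share does not hurt the others.

### 5.1 Shrinking the set of challengers

The following lemma transfers a bound from sets of $r$ challengers to smaller sets, at the price of $\ell$ seats.

**Lemma 3.** *Let $W$ be a set of copies, and let $r,\ell\ge1$ be integers.*

*(a) If the rule is regular, there is $W'\supseteq W$ with $|W'|=|W|+\ell$ such that, for all $n$,*
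$$\sigma_{W'}(n)\le\sigma_W(r)+\frac rn\,\sigma_W(r+\ell).$$

*(b) If the rule is 2-regular and $L>r$ is an integer, there is $W'\supseteq W$ with $|W'|=|W|+\ell$ such that, for all $n$,*
$$\sigma_{W'}(n)\le\frac{L}{L-r}\,\sigma_W(r)+\frac rn\cdot\frac{L}{L+\ell}\,\sigma_W(r+\ell).$$

*Proof.* Let $F(c,R)=g(\{c\}\mid W\cup R)$. For $|A|=r+1$, the sum in Lemma 2 equals $g(A\mid W)\le(r+1)\sigma_W(r)$. Let $\mu$ be the resulting distribution, and write $R_i\sim\mu^i$.

Draw $X\sim\mu^\ell$, set $W'=W\cup X$, and define $G_X(i)=\mathbb E_{R_i}\,g(R_i\mid W')$. By (G1) and (G2), for every $X$ and every $T$,
$$\mathbb E_{R_r}\,g(T\cup R_r\mid W')\le|T|\,\sigma_W(r)+G_X(r).\tag{2}$$
The function $\gamma(i)=\mathbb E\,g(R_i\mid W)$ is nondecreasing and at most $i\,\sigma_W(i)$. The members of $X\cup R_i$ are exchangeable, so
$$\mathbb E_X\,G_X(i)=\frac{i}{i+\ell}\,\gamma(i+\ell).\tag{3}$$

For (a), use (3) to fix $X$ with $G_X(r)\le r\,\sigma_W(r+\ell)$. The left side of (2) is at least $g(T\mid W')$, which proves the claim.

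For (b), property (G3) implies that $i\mapsto\mathbb E_{R_i}\,g(T\cup R_i\mid W')$ is concave. Comparing its values at $0$, $r$, and $L$, and then using (G1), gives
$$\mathbb E_{R_r}\,g(T\cup R_r\mid W')\ge\Bigl(1-\frac rL\Bigr)g(T\mid W')+\frac rL\,G_X(L).$$
Together with (2), this yields
$$\Bigl(1-\frac rL\Bigr)g(T\mid W')\le|T|\,\sigma_W(r)+D_X,\qquad D_X=G_X(r)-\frac rL\,G_X(L).$$
The term $D_X$ does not depend on $T$. By (3) and the monotonicity of $\gamma$,
$$\mathbb E\,D_X=r\left(\frac{\gamma(r+\ell)}{r+\ell}-\frac{\gamma(L+\ell)}{L+\ell}\right)\le r\cdot\frac{\gamma(r+\ell)}{r+\ell}\cdot\frac{L-r}{L+\ell}\le r\,\sigma_W(r+\ell)\,\frac{L-r}{L+\ell}.$$
Fix $X$ with $D_X\le\mathbb E\,D_X$, and divide by $(1-r/L)|T|$. $\square$

The factor $L/(L+\ell)$ is what separates the two orders. When $r\ll L\ll\ell$, part (b) shrinks the set of challengers by a constant factor with almost no loss in $\sigma$.

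### 5.2 Order two and above

Iterating Lemma 3(b) reduces the challengers to a single alternative.

**Proposition 2.** *Suppose the rule is 2-regular. For every $W$ and all integers $r,\lambda\ge1$, there is $W'\supseteq W$ with*
$$|W'|\le|W|+64\lambda^2r\qquad\text{and}\qquad\sigma_{W'}(1)\le e^{4/\lambda}\,\sigma_W(r).$$

*Proof.* For $i\ge0$, let $r_i=\lceil r/8^i\rceil$ and $\lambda_i=2^i\lambda$. While $r_i\ge2$, apply Lemma 3(b) to the current set with $r_i$ in place of $r$ and with
$$L=(\lambda_i+1)r_i,\qquad\ell=8\lambda_iL,\qquad n=r_{i+1}\ge r_i/8.$$
The new value of $\sigma(r_{i+1})$ is at most $1+2/\lambda_i$ times the old value of $\sigma(r_i)$. The product of these factors is at most $e^{4/\lambda}$.

Since $r_i\ge2$ implies $r_i\le2r/8^i$, round $i$ adds at most $16\lambda_i^2r_i\le32\lambda^2r/2^i$ copies. Summing over $i$ gives the size bound. $\square$

**Theorem 3 (Order two suffices).** *For every $j\ge2$ and $k\ge256$,*
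$$\frac1{k+1}\le\alpha_j(k)\le\frac{e^2}{\lfloor k/256\rfloor}.$$

*Proof.* The uniform rule gives the lower bound. For the upper bound, apply Proposition 2 with $W=\varnothing$, $\lambda=2$, and $r=\lfloor k/256\rfloor$. $\square$

We have not optimized this constant. With more orders, but still a number independent of $m$ and $k$, we approach the best constant known for elections,
$$\kappa=\min_{0<\rho<1}\frac{2\ln(1/\rho)}{(1-\rho)^2}=4.9108\ldots$$

**Theorem 4.** *For every $\epsilon>0$, there are $j$ and $k_0$ such that $\alpha_j(k)\le(\kappa+\epsilon)/k$ for all $k\ge k_0$.*

The proof is in Appendix B. It uses bounded order to simulate a bounded number of rounds of the recursion on voters, and then finishes with Proposition 2.

### 5.3 Order one

Under regularity alone, each halving of the set of challengers incurs an additive loss.

**Theorem 5 (Upper bound under regularity).** $\alpha_1(k)=O\bigl(\log k\,(\log\log k)^2/k\bigr)$.

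*Proof.* Let $K=2^N$ and $h=\lceil\log_2N\rceil$. Start from $W=\varnothing$, for which $\sigma_W(K)\le1/K$. For $i=0,\dots,N-1$, apply Lemma 3(a) with $r=K/2^i$ and $n=r/2$.

In the first $h$ rounds, take $\ell=K$. Each round increases the bound by at most $2/K$, so afterwards $\sigma_W(K/2^h)\le(2h+1)/K$. This inequality persists as $W$ grows.

In the remaining rounds, take $\ell=K/2^h\le K/N$. Each of these rounds increases the bound by at most $2(2h+1)/K$. At the end,
$$|W|\le(h+1)K\qquad\text{and}\qquad\sigma_W(1)\le\frac{(2N+1)(2h+1)}{K}.$$
Choosing the largest $N$ with $(h+1)2^N\le k$ gives the result. $\square$

## 6 A lower bound under regularity

We now show that the logarithmic loss in Theorem 5 is unavoidable.

**Theorem 6 (Order one does not suffice).** *For every $k\ge1$, there is a regular rule on a finite set of more than $k$ alternatives in which every committee $W$ of size $k$ has a challenger $c\notin W$ with*
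$$p(c,W+c)\ge\frac{\ln(4k+4)}{32(k+1)}.$$

The alternatives will be the vertices of the following digraph.

**Theorem 7 (Anbalagan et al. [1, Theorem 4.4]).** *For all positive integers $k$ and $G$, there is a finite digraph with no directed cycle of length less than $G$ in which, for every set $W$ of at most $k$ vertices, some vertex has an arc to every member of $W$.*

With $G=3$, this already shows that $\alpha_0(k)=1$. If one member of a menu has arcs to all the others, give it the whole share, and otherwise split evenly.

Regularity makes the task harder, because any share that an alternative loses to an entrant must go to that entrant. We will give bonuses to alternatives that lie above most of the menu, and spread the remaining share evenly. For the even part not to grow, an entrant must reduce the *total* bonus only slightly.

### 6.1 Bonuses on partial orders

We first construct the bonuses when the menu is partially ordered.

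**Lemma 4.** *Fix $N$. We can assign numbers $f_P(a)\ge0$ to the elements of every poset $P$ with $|P|\le N$ so that the following hold, where $\Phi(P)=\sum_{a\in P}f_P(a)$.*

1. *$\Phi(P)\le2N$.*
2. *If $c$ is above all other elements of $P$, then $f_P(c)=\ln(2N)$.*
3. *If $|P'|\le N$ and $P$ is obtained from $P'$ by deleting one element, then $f_{P'}(a)\le f_P(a)$ for all $a\in P$, and $\Phi(P')\ge\Phi(P)-2$.*

*Proof.* Let $n(a)$ be the number of elements that are not strictly below $a$, including $a$ itself. Let $U(a)=\{t\in P: t>a\}$. Then $|U(a)|<n(a)$. Moreover, $t>a$ implies $n(t)<n(a)$ and $U(t)\subset U(a)$.

*Construction.* Working from the top of $P$ downwards, let $y(a)$ be the zero of
$$H_a(y)=y-2n(a)-\sum_{t\in U(a)}\max\Bigl\{0,\ln\frac{y}{y(t)}\Bigr\}.$$
This function is negative for $0<y<2n(a)$ and has slope at least $1/2$ from $2n(a)$ on. So the zero is unique, and $y(a)\ge2n(a)$. If $t>a$, then $H_a\le H_t$ pointwise, so $y(a)\ge y(t)$. Consequently,
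$$y(a)=2n(a)+\sum_{t\in U(a)}\ln\frac{y(a)}{y(t)}.\tag{4}$$

List any subset $V\subseteq P$ in nondecreasing order of $n(\cdot)$. None of the first $i$ elements is strictly below the $i$-th, so the $i$-th has $n\ge i$ and $y\ge2i$. Hence, for every $v>0$,
$$\sum_{t\in V}\ln\frac{v}{y(t)}\le\ln\frac{(v/2)^{|V|}}{|V|!}\le\frac v2.\tag{5}$$
Applying (5) to the sum in (4) gives $y(a)\le4n(a)\le4N$. We define
$$f_P(a)=\ln\frac{4N}{y(a)}\ge0.$$
Property 1 is (5) with $V=P$ and $v=4N$. Property 2 holds because a greatest element has $y=2$.

*Adding an element.* Let $P'=P+e$, and let $y'$ denote the values computed in $P'$. The notation $n(a)$ and $U(a)$ continues to refer to $P$. For $a\in P$, put
$$\delta(a)=\ln\frac{y'(a)}{y(a)}=f_P(a)-f_{P'}(a).$$
By the mean value theorem, $y'(a)-y(a)=\xi(a)\delta(a)$ for some $\xi(a)$ between $y(a)$ and $y'(a)$. Both of these are at least $2n(a)$, so $d(a):=\xi(a)-|U(a)|\ge n(a)$. Subtracting (4) for $P$ from (4) for $P'$ gives
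$$d(a)\,\delta(a)+\sum_{t\in U(a)}\delta(t)=h(a),\tag{6}$$
where
$$h(a)=2\cdot\mathbf 1[e\not<a]+\mathbf 1[e>a]\,\ln\frac{y'(a)}{y'(e)}.$$
Since $y'(a)\le 4N$, we have $0\le h(a)\le2+f_{P'}(e)$.

We also have $h(t)\le h(a)$ whenever $t>a$. Indeed, by transitivity, $e\not<t$ implies $e\not<a$, and $e>t$ implies $e>a$. In addition, $y'(t)\le y'(a)$.

*Double counting.* Let $U\subseteq P$ be nonempty and upward closed, and suppose that $\delta\ge0$ on $U$. Sum (6) over $a\in U$. For $t\in U$, the coefficient of $\delta(t)$ is
$$d(t)+|\{a\in U:a<t\}|\ge n(t)+\bigl(|U|-n(t)\bigr)=|U|.$$
Therefore,
$$\sum_{t\in U}\delta(t)\le\frac1{|U|}\sum_{a\in U}h(a)\le\max_{a\in U}h(a).\tag{7}$$

We now prove $\delta(a)\ge0$ by induction from the top. If $U(a)=\varnothing$, this is immediate from (6). Otherwise, (7) applies to $U(a)$ and gives $\sum_{t\in U(a)}\delta(t)\le h(a)$. So (6) again yields $\delta(a)\ge0$.

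Finally, (7) with $U=P$ gives
$$\Phi(P)-\Phi(P')=\sum_{a\in P}\delta(a)-f_{P'}(e)\le2.$$
This proves Property 3. $\square$

### 6.2 From partial orders to a choice rule

In a finite poset, some set has no strict upper bound. The digraph of Theorem 7 avoids this obstacle while still inducing a partial order on each small menu at most distance scales.

*Proof of Theorem 6.* Let $N=2(k+1)$ and $Q=2N^3$. Let $C$ be the vertex set of the digraph from Theorem 7 with $G=2^Q+1$, and let $\operatorname{dist}$ denote directed distance. For a scale $i\in\{0,\dots,Q-1\}$, write $a>_ib$ if $1\le\operatorname{dist}(a,b)\le2^i$.

Call $i$ *good* for a menu $A$ if no ordered pair in $A$ has distance in $(2^i,2^{i+1}]$. In that case, $>_i$ is a strict partial order on $A$. To see this, suppose $a>_ib>_ic$. There is a walk from $a$ to $c$ of length at most $2^{i+1}<G$. Hence $a\ne c$, and goodness gives $\operatorname{dist}(a,c)\le2^i$.

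Each ordered pair spoils at most one scale. So if $|A|\le N$, at most a $1/(2N)$ fraction of the scales fail to be good. For such menus, define
$$f(a,A)=\frac1Q\sum_{i\text{ good for }A}f_{(A,>_i)}(a),\qquad\Phi(A)=\sum_{a\in A}f(a,A)\le2N.$$
A scale that is good for $A+e$ is also good for $A$. For $|A|<N$ and $e\notin A$, Lemma 4 therefore gives
$$f(a,A+e)\le f(a,A)\qquad\text{and}\qquad\Phi(A)-\Phi(A+e)\le2+\frac{1}{2N}\cdot2N=3.$$

Next, we let the bonuses fade on large menus. Set $b(a,A)=(1-|A|/N)f(a,A)$ if $|A|\le N$, and $b(a,A)=0$ otherwise. Let $\Psi(A)=\sum_{a\in A}b(a,A)\le2N$. Then $b(a,A)$ is nonincreasing in $A$. For $|A|<N$, we have
$$\Psi(A)-\Psi(A+e)\le3+\frac{\Phi(A)}N\le5.$$

Define the choice rule
$$p(a,A)=\frac1{7N}\left(b(a,A)+\frac{7N-\Psi(A)}{|A|}\right).$$
To prove regularity, it remains to check that the second term is nonincreasing in $A$. This is clear when $|A|\ge N$, where $\Psi$ vanishes. When $|A|<N$, we have $7N-\Psi(A)\ge5|A|$, and so
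$$\frac{7N-\Psi(A+e)}{|A|+1}\le\frac{7N-\Psi(A)+5}{|A|+1}\le\frac{7N-\Psi(A)}{|A|}.$$

Finally, let $|W|=k$, and let $c$ have an arc to every member of $W$. Then $c\notin W$, and $c$ is the greatest element of $W+c$ at every good scale. Since $N\ge4$, at least $7/8$ of the scales are good. As $|W+c|=N/2$,
$$p(c,W+c)\ge\frac1{7N}\cdot\frac12\cdot\frac78\,\ln(2N)=\frac{\ln(4k+4)}{32(k+1)}.\qquad\square$$

Theorems 3, 5, and 6 together answer our question.

**Corollary 2.** *We have $\alpha_j(k)=O(1/k)$ if and only if $j\ge2$. Moreover, $\alpha_1(k)=(\log k)^{1+o(1)}/k$.*

## 7 Conclusions

We determined the order of the Block–Marschak inequalities at which $O(1/k)$-undominated committees are guaranteed to exist. For the program of [17], a relaxation that imposes all inequalities of order at most two has value $O(1/k)$ for every $m$. A relaxation that imposes only regularity cannot certify such a bound uniformly in $m$ and $k$.

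Several questions remain. Our bounds on $\alpha_1(k)$ differ by a factor of order $(\log\log k)^2$, and we do not know which is closer to the truth. The constant in Theorem 3 is large, and it is open whether order two already gives $\kappa$. We also do not know the least order that guarantees a CWS of size five. Programs restricted to low orders and small menus may help with this last question.

## Appendix A. Omitted proofs from Section 3

### A.1 Proof of Proposition 1

Let $m=2j+3$ and $\theta=1/\bigl(m\binom{m-1}{j}\bigr)$. For the uniform rule $p_0$,
$$\operatorname{BM}(S,c,B)=\frac{|S|!\,|B|!}{(|S|+|B|+1)!}\ge\frac{1}{m\binom{m-1}{|S|}},$$
with equality when $|S|+|B|=m-1$. This quantity is at least $\theta$ when $|S|\le j$, and less than $\theta$ when $|S|=|B|=j+1$.

Let $p_s$ be the rule induced by a single ranking $s$. Its Block–Marschak quantities are $0$ or $1$, so $(p_0-\theta p_s)/(1-\theta)$ is a $j$-regular choice rule. This rule violates the inequality of order $j+1$ in which $c$ is the middle alternative of $s$, and $S$ and $B$ are the alternatives above and below it. $\square$

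### A.2 Proof of Lemma 1

The accepting paths partition the event into events of the form "all of $S$ is above $a$ and all of $B$ is below $a$," where $S$ and $B$ are sets of copies and $|S|\le j$. Let $c$ be the alternative underlying $a$. Let $\bar S$ and $\bar B$ be the sets of alternatives other than $c$ that are represented in $S$ and $B$.

If $\bar S$ and $\bar B$ intersect, the event is impossible. Otherwise, its weight is $\operatorname{BM}(\bar S,c,\bar B)$ times the probability that the copies of $c$ are ordered as required. Since $|\bar S|\le j$, this product is nonnegative. $\square$

### A.3 Proof of Lemma 2

The function $v(c,\mu)=\mathbb E_{R\sim\mu^r}F(c,R)$ is continuous in $\mu$. Map each $\mu$ to the set of distributions supported on the maximizers of $v(\cdot,\mu)$. This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\mu$. By exchangeability,
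$$\max_cv(c,\mu)=\mathbb E_{c\sim\mu}\,v(c,\mu)=\frac1{r+1}\,\mathbb E_{A\sim\mu^{r+1}}\sum_{a\in A}F(a,A\setminus\{a\})\le\frac M{r+1}.\qquad\square$$

## Appendix B. Omitted proofs from Section 5

### B.1 A bounded recursion

**Lemma 5.** *Let $d,N\ge1$, and suppose the rule is $Nd$-regular. For $n=1,\dots,N$, let $r_n\ge d$ and $\ell_n\ge1$ be integers such that*
$$\pi_n:=\binom{r_n}d\Big/\binom{r_n+\ell_n}d\le\pi.$$
*Then there is a set $W$ of $\sum_n\ell_n$ copies such that every nonempty set $T$ of fresh copies satisfies*
$$g(T\mid W)\le\pi^N+|T|\sum_{n=1}^N\frac{d\,\pi^{n-1}}{r_n+1}.$$

*Proof.* We choose distributions $\mu_n$ and sets $W_n$ of $\ell_n$ copies in turn, and let $W=W_1\cup\dots\cup W_N$. Let $R_n\sim\mu_n^{r_n}$ be independent samples, used only in the analysis.

Let $z_n$ be the lowest among the $d$-th best members of $R_1,\dots,R_n$. Let $w_n$ be the best member of $W_1\cup\dots\cup W_n$. By convention, $z_0$ is above every copy and $w_0$ is below every copy. Put $u_n=\mathbb E\,\mathbf x(z_n\succ w_n)$, where the expectation is over the samples. Thus $u_0=1$.

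*A three-term identity.* If $a$ is the $i$-th best member of a further set of copies, then
$$\mathbf x(z_n\succ w_n)=\mathbf x(a\succ z_n\succ w_n)+\mathbf x(z_n\succ a\succ w_n)+\mathbf x(z_n\succ w_n\succ a).\tag{8}$$
All three terms are nonnegative when $nd+i-1\le Nd$. This is trivial for $n=0$. For $n\ge1$, split each event according to the copy $b$ in the middle role, and use the following costs at $b$.

- For $b\in R_h$ with $h\le n$, the event $b=z_n$ costs at most $nd-1$. It says that exactly $d-1$ members of $R_h$, and at least $d$ members of each of the other $n-1$ samples, are above $b$.
- For $b$ outside the samples, the event $z_n\succ b$ costs at most $nd$.
- The events $b\succ w_n$ and $b=w_n$ cost nothing.
- The event $a\succ b$ costs at most $i$. The events $b=a$ and $b\succ a$ cost at most $i-1$.

Each part therefore costs at most $nd+i-1$, and Lemma 1 applies.

*Choosing $\mu_n$.* Let $E_n(c,R)$ be the event that $z_{n-1}\succ c\succ w_{n-1}$ and fewer than $d$ members of $R$ are above $c$. Let $F(c,R)$ be its weight, averaged over $R_1,\dots,R_{n-1}$. For a set $A$ of $r_n+1$ copies whose $i$-th best member is $a_i$, identity (8) gives
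$$\sum_{a\in A}F(a,A\setminus\{a\})=\sum_{i=1}^d\mathbb E\,\mathbf x(z_{n-1}\succ a_i\succ w_{n-1})\le d\,u_{n-1}.$$
By Lemma 2, there is $\mu_n$ such that, for every $c$,
$$\mathbb E\,\mathbf x\bigl(E_n(c,R_n)\bigr)\le\frac{d\,u_{n-1}}{r_n+1}.\tag{9}$$

*Choosing $W_n$.* Draw $A\sim\mu_n^{r_n+\ell_n}$ and split it uniformly at random into $R_n$ and $W_n$ of the prescribed sizes. These two sets are independent samples from $\mu_n$. Fix $A$ and the earlier samples, and let $a$ be the $d$-th best member of $A$. We divide the event $z_n\succ w_n$ into two cases.

1. Suppose $z_{n-1}\succ a$. Then $z_n\succ w_n$ holds exactly when $a\succ w_{n-1}$ and the best $d$ members of $A$ lie in $R_n$. Averaged over the split, this case has weight $\pi_n\,\mathbf x(z_{n-1}\succ a\succ w_{n-1})$.

2. Suppose $a\succ z_{n-1}$, which requires $n\ge2$. Then $z_n\succ w_n$ holds exactly when $z_{n-1}\succ w_{n-1}$ and all members of $A$ above $z_{n-1}$ lie in $R_n$. Relax the last condition so that it applies only to the first $d$ such members, in the order drawn. Once the identity of $z_{n-1}$ is fixed, the added event costs at most $((n-1)d-1)+d+1=nd$ at that copy. So the relaxation does not decrease the weight. Averaged over the split, the relaxed event has weight $\pi_n\,\mathbf x(a\succ z_{n-1}\succ w_{n-1})$.

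By (8), the two cases together have average weight at most $\pi_n\,\mathbf x(z_{n-1}\succ w_{n-1})$. We can therefore fix $W_n$ so that $u_n\le\pi_nu_{n-1}$. By induction, $u_n\le\pi^n$.

*Bounding the challengers.* Let $t$ be the best member of $T$. Since $z_0\succeq z_1\succeq\dots\succeq z_N$,
$$g(T\mid W)=\mathbf x(z_N\succ t\succ w_N)+\sum_{n=1}^N\mathbf x(z_{n-1}\succ t\succ z_n\text{ and }t\succ w_N).$$
By (8) with $n=N$ and $i=1$, the first term has expectation at most $u_N$.

The $n$-th event in the sum is the disjoint union, over $c\in T$, of the events "$E_n(c,R_n)$ holds and $c$ is best in $T\cup W$." Dropping the second condition adds an event of cost at most $(nd-1)+1$ at $c$, so it does not decrease the weight. Taking expectations and applying (9) completes the proof. $\square$

### B.2 Proof of Theorem 4

Let $\rho$ attain the minimum defining $\kappa$, and let $\beta=2\ln(1/\rho)$. Fix $\eta>0$. As $d\to\infty$, the number $\pi=(1+\beta/d)^{-d}$ tends to $\rho^2$. We can therefore choose $d\ge2$ with
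$$\pi<\rho\qquad\text{and}\qquad\frac{\beta}{(1-\rho)(1-\pi/\rho)}\le\kappa+\eta.$$
Let $\lambda=\lceil1/\eta\rceil$, choose $N\ge1$ with $64\lambda^2\pi^N\le\eta^2$, and set $j=Nd$. All of these parameters depend only on $\eta$.

Consider any $j$-regular rule. For a large integer $K$, let
$$\ell_n=\bigl\lceil(1-\rho)\rho^{n-1}K\bigr\rceil\qquad\text{and}\qquad r_n=\lfloor d\ell_n/\beta\rfloor\ge d.$$
Then $\pi_n\le\bigl(r_n/(r_n+\ell_n)\bigr)^d\le\pi$ and $d/(r_n+1)\le\beta/\ell_n$. Lemma 5 gives a set $W$ with $|W|\le K+N$ and
$$g(T\mid W)\le\pi^N+\frac{(\kappa+\eta)|T|}{K}\qquad\text{for all }T.$$

For $r=\lceil\pi^NK/\eta\rceil$, this implies $\sigma_W(r)\le(\kappa+2\eta)/K$. Proposition 2 now gives $W'$ with
$$|W'|\le(1+\eta)K+N+64\lambda^2\qquad\text{and}\qquad\sigma_{W'}(1)\le\frac{e^{4\eta}(\kappa+2\eta)}{K}.$$
Given $k$, take the largest $K$ for which this size bound is at most $k$. We obtain
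$$\limsup_{k\to\infty}k\,\alpha_j(k)\le(1+\eta)\,e^{4\eta}\,(\kappa+2\eta),$$
which is less than $\kappa+\epsilon$ when $\eta$ is sufficiently small. $\square$
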